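\documentclass[journal,11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\bfa}{\mathbf{a}}
\newcommand{\bfb}{\mathbf{b}}
\newcommand{\bfd}{\mathbf{d}}
\newcommand{\bfq}{\mathbf{q}}
\newcommand{\bfr}{\mathbf{r}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfv}{\mathbf{v}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bfeta}{\boldsymbol{\eta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Sign Vector Proof of the Error Bound for Sparse Error Correction with Applications in Bad Data Detection}
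\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a shorter proof of the theorem of Xu, Wang, Cai and Tang on the state estimation error of a mixed $\ell_1$ and $\ell_2$ convex program under sparse bad data and bounded noise. We take the inner product of the optimal residual with one vector of signs. The bad data cancel, and the bound follows with its original hypotheses and constant. The same vector turns the explicit form of the bound into the triangle inequality for angles, so that no balancedness constant has to be computed. It also gives the guarantee for nonlinear measurements. For Gaussian measurements, we obtain the original constants from one known comparison lemma, proved here in full, in place of the ``escape-through-the-mesh'' theorem, Lagrange duality and the limit theorem for the smallest singular value.
\end{abstract}

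\section{Introduction}
In this paper, we revisit the performance guarantees of Xu, Wang, Cai and Tang \cite{XWCT} for state estimation with bad data. The control center of a power network receives $n$ meter readings, all slightly noisy and a few grossly wrong. It has to recover a state $\x\in\R^m$, where $m<n$, from
\begin{equation}
\y=h(\x)+\e+\bfv.
\label{eq:model}
\end{equation}
Here $h$ is known, the noise obeys $\|\bfv\|_2\leq\epsilon$, and the bad data vector $\e$ has at most $k$ nonzero entries, of any size.

For linear $h$, \cite[Theorem 2.2]{XWCT} shows that a convex program recovers $\x$ up to an explicit multiple of $\epsilon$, however large $\e$ is. We call this the main theorem, as the conference version \cite{XWT} does. The other performance bounds in \cite{XWCT} are built on it: Corollary 4.3 there evaluates it for Gaussian matrices, and Theorem 5.4 there extends it to an iterative algorithm for nonlinear $h$. Our goal is a simpler proof of the main theorem which also serves for these two results.

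Toward this end, we test the optimal residual against a single sign vector. Its signs are those of $\e$ on the corrupted measurements, and those of the error in the fitted measurements elsewhere. This removes every nonlinear estimate of the residual except one, and the rest is cancellation and one use of the Cauchy--Schwarz inequality. The proof in \cite{XWCT}, which is the simplest earlier proof we know, is already elementary. Ours is a dual form of the same optimality argument, so the saving in the main theorem alone is modest. The saving is larger for the explicit bound, where having an actual vector lets us replace the computation of the balancedness constant by the addition of two angles.

The tools have a long history. The program is a variant of one in \cite{CR}. The proof in \cite{XWCT} follows the usual null space argument by triangle inequalities, as in \cite{XuHassibi,KP}. Sign vectors are the standard subgradients of the $\ell_1$ norm, and they underlie the dual certificates of \cite{Fuchs,CT}. Compared with those certificates, ours need not be orthogonal to the range of the measurement matrix, because it is chosen after the solution is known. Stability was interpreted through the angle between a subspace and a cone in \cite{CRT,CRPW,Flinth}, and almost Euclidean subspaces were used for sparse recovery in \cite{Zhang,KT}. Our Gaussian comparison lemma is due to Khaoulani \cite{Khaoulani}. We prove it by interpolation, as he does, using the smooth maximum as in \cite{Chatterjee}. The threshold estimate that goes with it comes from \cite{Stojnic,CRPW}.

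Section \ref{sec:linear} contains the complete proof of the main theorem and uses no outside result. Section \ref{sec:euclid} finds the constants for Gaussian matrices. Section \ref{sec:explicit} makes the error bound explicit and compares it with the original one. Section \ref{sec:nonlinear} treats nonlinear measurements.

\section{The Error Bound for Linear Systems}
\label{sec:linear}
In this section, $\y=H\x+\e+\bfv$, where $H$ is an $n\times m$ matrix of rank $m$ with smallest singular value $\sigma_{\min}$. We write $\w_K$ for the restriction of $\w$ to an index set $K$, and $\overline{K}$ for the complement of $K$. Let $(\hat{\x},\hat{\z})$ be any solution of
\begin{equation}
\min_{\x',\z}\ \|\y-H\x'-\z\|_1\quad\text{subject to}\quad\|\z\|_2\leq\epsilon.
\label{eq:program}
\end{equation}

\begin{definition}
A subspace of $\R^n$ is \emph{almost Euclidean} with constant $\alpha\in(0,1]$ if all its vectors satisfy $\|\w\|_1\geq\alpha\sqrt{n}\|\w\|_2$. It is \emph{balanced on $K$} with constant $C>1$ if all its vectors satisfy $C\|\w_K\|_1\leq\|\w_{\overline{K}}\|_1$, that is, $\|\w_K\|_1\leq\|\w\|_1/(C+1)$.
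\end{definition}

\begin{theorem}[{\cite[Theorem 2.2]{XWCT}}]
\label{thm:main}
Suppose that the range of $H$ is almost Euclidean with constant $\alpha$, and balanced with constant $C>1$ on every set of at most $k$ indices. Then
\begin{equation}
\|\x-\hat{\x}\|_2\leq\frac{2(C+1)}{\sigma_{\min}\,\alpha\,(C-1)}\,\epsilon.
\label{eq:main}
\end{equation}
\end{theorem}

\begin{IEEEproof}
Let $\w=H(\x-\hat{\x})$ and let $K$ be the support of $\e$. Choose $\s\in\{-1,1\}^n$ with the signs of $\e$ on $K$ and the signs of $\w$ on $\overline{K}$, counting $0$ as positive. The optimal residual is $\e+\w+\bfv-\hat{\z}$, and the feasible pair $(\x,\bfv)$ has residual $\e$. So
\begin{equation*}
\ip{\s}{\e+\w+\bfv-\hat{\z}}\leq\|\e+\w+\bfv-\hat{\z}\|_1\leq\|\e\|_1=\ip{\s}{\e}.
\end{equation*}
The bad data cancel, leaving
\begin{equation}
\ip{\s}{\w}\leq\ip{\s}{\hat{\z}-\bfv}\leq2\sqrt{n}\,\epsilon.
\label{eq:upper}
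\end{equation}
This proves (\ref{eq:main}), since the hypotheses give
\begin{equation}
\ip{\s}{\w}\geq\|\w\|_1-2\|\w_K\|_1\geq\frac{C-1}{C+1}\|\w\|_1
\geq\frac{C-1}{C+1}\,\alpha\sqrt{n}\,\sigma_{\min}\|\x-\hat{\x}\|_2.
\label{eq:lower}
\end{equation}
\end{IEEEproof}

Note that (\ref{eq:upper}) uses no hypothesis on $H$. The rank assumption is implicit in \cite{XWCT}, since (\ref{eq:program}) cannot distinguish states that differ by a vector in the kernel of $H$. If the kernel is nontrivial and $\sigma_{\min}$ is the smallest nonzero singular value, the same proof bounds the component of $\x-\hat{\x}$ orthogonal to the kernel.

\section{Bounding the Constants for Gaussian Matrices}
\label{sec:euclid}
In this section, $H$ has i.i.d.\ $N(0,1)$ entries, and $\bxi$ is a standard Gaussian vector in $\R^n$. Both $\alpha$ and $\sigma_{\min}$ will come from the following lemma. Lipschitz constants refer to Euclidean norms.

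\begin{lemma}[Khaoulani \cite{Khaoulani}]
\label{lem:compare}
If $f:\R^n\to\R$ is $1$-Lipschitz, then
\begin{equation*}
\E\max_{\|\bfu\|_2=1}f(H\bfu)\leq\E f(\bxi)+\sqrt{m}.
\end{equation*}
\end{lemma}

\begin{IEEEproof}
By monotone convergence, we may restrict $\bfu$ to a finite set $T$ of unit vectors. By convolution with a smooth probability density of small support, we may assume that $f$ is smooth with bounded second derivatives. Fix $\lambda>0$. For $A\in\R^{n\times m}$, $\bfa\in\R^n$ and $\bfb\in\R^m$, put
\begin{equation*}
U_{\bfu}=f(A\bfu+\bfa)+\ip{\bfb}{\bfu},\qquad
F(A,\bfa,\bfb)=\frac1\lambda\log\sum_{\bfu\in T}e^{\lambda U_{\bfu}}.
\end{equation*}
The weights $p_{\bfu}=e^{\lambda(U_{\bfu}-F)}$ sum to $1$, and the Laplacian of $F$ in any one of its three arguments is
\begin{equation*}
\Delta F=\sum_{\bfu}p_{\bfu}\Delta U_{\bfu}
+\frac\lambda2\sum_{\bfu,\bfu'}p_{\bfu}p_{\bfu'}\|\nabla U_{\bfu}-\nabla U_{\bfu'}\|^2,
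\end{equation*}
with the Frobenius norm for matrices. We have $\Delta_AU_{\bfu}=\Delta_{\bfa}U_{\bfu}$ because $\|\bfu\|_2=1$, and $\Delta_{\bfb}U_{\bfu}=0$. The three gradients of $U_{\bfu}$ are $\bfq_{\bfu}\bfu^T$, $\bfq_{\bfu}$ and $\bfu$, where $\bfq_{\bfu}=\nabla f(A\bfu+\bfa)$ has norm at most $1$. Expanding the squares,
\begin{equation}
(\Delta_A-\Delta_{\bfa}-\Delta_{\bfb})F
=-\lambda\sum_{\bfu,\bfu'}p_{\bfu}p_{\bfu'}
\bigl(1-\ip{\bfu}{\bfu'}\bigr)\bigl(1-\ip{\bfq_{\bfu}}{\bfq_{\bfu'}}\bigr)\leq0.
\label{eq:laplace}
\end{equation}

Let $\bfeta$ be standard Gaussian in $\R^m$, with $H$, $\bxi$, $\bfeta$ independent. By Gaussian integration by parts, the derivative of $\E F(\sqrt{t}H,\sqrt{1-t}\,\bxi,\sqrt{1-t}\,\bfeta)$ in $t\in(0,1)$ is half the expectation of (\ref{eq:laplace}) at the same random point. Comparing $t=1$ with $t=0$ gives
\begin{equation*}
\E\max_{\bfu\in T}f(H\bfu)\leq\E F(H,0,0)\leq\E F(0,\bxi,\bfeta)
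\leq\E f(\bxi)+\E\|\bfeta\|_2+\frac{\log|T|}{\lambda}.
\end{equation*}
Now let $\lambda\to\infty$ and use $\E\|\bfeta\|_2\leq\sqrt{m}$.
\end{IEEEproof}

We also use Gaussian concentration \cite[Theorem 5.6]{BLM}: a $1$-Lipschitz function of a standard Gaussian vector falls more than $t>0$ below its mean with probability at most $e^{-t^2/2}$. Define
\begin{equation*}
g(\alpha)=\inf_{\tau\geq0}\Bigl(\sqrt{\E(|\xi_1|-\tau)_+^2}+\alpha\tau\Bigr).
\end{equation*}
This is the function $g$ of \cite[Section III]{XWCT}, so the next theorem gives the same values of $\alpha$, such as $\alpha=0.332$ for $\delta=\frac12$.

\begin{theorem}
\label{thm:gauss}
Let $n\to\infty$ with $m/n\to\delta\in(0,1)$. Then almost surely $\liminf\sigma_{\min}/\sqrt{n}\geq1-\sqrt{\delta}$. If $g(\alpha)<\sqrt{1-\delta}$, then almost surely the range of $H$ is almost Euclidean with constant $\alpha$ for all large $n$.
\end{theorem}

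\begin{IEEEproof}
If $f_n:\R^n\to\R$ is $1$-Lipschitz, so is $H\mapsto\min_{\|\bfu\|_2=1}f_n(H\bfu)$. Apply Lemma \ref{lem:compare} to $-f_n$, and then concentration with $t=n^{1/4}$. By the Borel--Cantelli lemma, almost surely for all large $n$,
\begin{equation}
\min_{\|\bfu\|_2=1}f_n(H\bfu)\geq\E f_n(\bxi)-\sqrt{m}-n^{1/4}.
\label{eq:min}
\end{equation}
Taking $f_n=\|\cdot\|_2$ proves the first claim, since $\E\|\bxi\|_2/\sqrt{n}\to1$.

For the second claim, let $f_n$ be the distance to $B=\{\w:\|\w\|_1\leq\alpha\sqrt{n}\|\w\|_2\}$. For $\tau\geq0$ and $\w\in B$, the inequality $|\xi_i|\leq(|\xi_i|-\tau)_++\tau$ gives
\begin{equation*}
\ip{\bxi}{\w}\leq R\|\w\|_2,\qquad\text{where}\quad
R=\Bigl(\sum_{i}(|\xi_i|-\tau)_+^2\Bigr)^{1/2}+\alpha\tau\sqrt{n}.
\end{equation*}
Hence $\|\bxi-\w\|_2^2\geq\|\bxi\|_2^2-2R\|\w\|_2+\|\w\|_2^2\geq\|\bxi\|_2^2-R^2$. By the law of large numbers and Fatou's lemma, after optimizing $\tau$,
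\begin{equation*}
\liminf_{n\to\infty}\frac{\E f_n(\bxi)}{\sqrt{n}}\geq\sqrt{1-g(\alpha)^2}>\sqrt{\delta}.
\end{equation*}
So the right side of (\ref{eq:min}) is eventually positive, and then the range of $H$ meets the cone $B$ only at $0$.
\end{IEEEproof}

\section{Evaluating the Error Bound and Comparisons with the Original Analysis}
\label{sec:explicit}
We now express the error in terms of $\alpha$, $\sigma_{\min}$ and $k/n$ alone. Put
\begin{equation*}
\varphi_1=\arccos\alpha,\qquad\varphi_2=\arccos\Bigl(1-\frac{2k}{n}\Bigr).
\end{equation*}

\begin{theorem}
\label{thm:angle}
Suppose that $H$ has rank $m$, that its range is almost Euclidean with constant $\alpha$, and that $\varphi_1+\varphi_2<\pi/2$. Then every solution of (\ref{eq:program}) satisfies
\begin{equation*}
\|\x-\hat{\x}\|_2\leq\frac{2\epsilon}{\sigma_{\min}\cos(\varphi_1+\varphi_2)}.
\end{equation*}
\end{theorem}

\begin{IEEEproof}
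Take $\w$ and $\s$ as in (\ref{eq:upper}), and assume $\w\neq0$. Let $\s'\in\{-1,1\}^n$ be the sign vector of $\w$. The angle between $\w$ and $\s'$ is at most $\varphi_1$, because $\ip{\s'}{\w}=\|\w\|_1$. The angle between $\s'$ and $\s$ is at most $\varphi_2$, because they differ in at most $k$ places. By the triangle inequality for angles and (\ref{eq:upper}),
\begin{equation*}
\sqrt{n}\,\|\w\|_2\cos(\varphi_1+\varphi_2)\leq\ip{\s}{\w}\leq2\sqrt{n}\,\epsilon.
\end{equation*}
Finally, $\|\w\|_2\geq\sigma_{\min}\|\x-\hat{\x}\|_2$.
\end{IEEEproof}

\begin{corollary}[{\cite[Corollary 4.3]{XWCT}}]
\label{cor:gauss}
Let $H$ be as in Theorem \ref{thm:gauss}, and let $\gamma>0$. Almost surely, the following holds for all large $n$. If the range of $H$ is almost Euclidean with constant $\alpha$ and $\varphi_1+\varphi_2<\pi/2$, then
\begin{equation}
\|\x-\hat{\x}\|_2\leq\frac{2(1+\gamma)\,\epsilon}{(\sqrt{n}-\sqrt{m})\cos(\varphi_1+\varphi_2)}
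\label{eq:gaussbound}
\end{equation}
simultaneously for all $\x$, all $k$-sparse $\e$ and all $\bfv$ with $\|\bfv\|_2\leq\epsilon$. The almost Euclidean hypothesis holds for any fixed $\alpha$ with $g(\alpha)<\sqrt{1-\delta}$.
\end{corollary}

\begin{IEEEproof}
Combine Theorems \ref{thm:gauss} and \ref{thm:angle}.
\end{IEEEproof}

\subsection{Comparisons with the Original Bound and Proof}
In this subsection, we check that nothing has been lost. Let $\rho=k/n\in(0,1)$. The bound in \cite{XWCT} has $\alpha\frac{C-1}{C+1}$ in place of the cosine in (\ref{eq:gaussbound}). There $C$ is the least nonnegative solution of
\begin{equation}
\frac1\rho+\frac{C^2}{1-\rho}\leq\frac{(C+1)^2}{\alpha^2},
\label{eq:quadratic}
\end{equation}
and it is required to exceed $1$. Put $\theta=\frac{C-1}{C+1}$, which increases with $C$. Dividing (\ref{eq:quadratic}) by $(C+1)^2$ and using $\sin^2\varphi_2=4\rho(1-\rho)$ turns it into
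\begin{equation*}
1+\frac{(\theta-\cos\varphi_2)^2}{\sin^2\varphi_2}\leq\frac{1}{\cos^2\varphi_1},
\qquad\text{that is,}\qquad
\cos(\varphi_1+\varphi_2)\leq\alpha\theta\leq\cos(\varphi_1-\varphi_2).
\end{equation*}
Since $\varphi_1+\varphi_2<3\pi/2$, the least $C$ exceeds $1$ exactly when $\varphi_1+\varphi_2<\pi/2$. In that case
\begin{equation*}
\alpha\,\frac{C-1}{C+1}=\cos(\varphi_1+\varphi_2).
\end{equation*}
Thus the two bounds coincide, and both apply exactly when $k/n<\frac12(1-\sqrt{1-\alpha^2})$. This calculation only translates between the statements, and none of our proofs uses it.

Compared with \cite{XWCT}, the addition of two angles replaces Lemma 4.1 and Corollary 4.2 there, together with the solution of (\ref{eq:quadratic}). One scalar inequality replaces the optimization over $n+2$ Lagrange multipliers. Lemma \ref{lem:compare} and concentration replace the two theorems quoted there, Gordon's theorem \cite{Gordon} and Silverstein's limit for $\sigma_{\min}$ \cite{Silverstein}.

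\section{The Error Bound for Nonlinear Measurements}
\label{sec:nonlinear}
We return to (\ref{eq:model}), with a differentiable map $h:\R^m\to\R^n$. Let $J(\bfa)$ be its Jacobian matrix at $\bfa$, and let $\sigma(\bfa)=\min_{\|\bfd\|_1=1}\|J(\bfa)\bfd\|_1$. We write $\|\cdot\|_{1\to1}$ for the induced $\ell_1$ matrix norm.

\subsection{The Iterative Algorithm}
The algorithm of \cite{XWCT}, which for $\epsilon=0$ is that of \cite{KV}, starts from any $\x^0$. It sets $\x^{t+1}=\x^t+\hat{\bfd}$, where $(\hat{\bfd},\hat{\z})$ solves
\begin{equation}
\min_{\bfd,\z}\ \|\y-h(\x^t)-J(\x^t)\bfd-\z\|_1\quad\text{subject to}\quad\|\z\|_2\leq\epsilon.
\label{eq:step}
\end{equation}

\subsection{Convergence of the Iterative Algorithm}
\begin{theorem}[{cf.\ \cite[Theorem 5.4 and Corollary 5.5]{XWCT}}]
\label{thm:nonlinear}
Suppose that every $J(\bfa)$ has rank $m$, and that its range is balanced on the support of $\e$ with constant $C>1$. Suppose also that there is a $\beta<1$ such that, for all $\bfa,\bfb\in\R^m$, some matrix $M(\bfa,\bfb)$ satisfies $h(\bfb)-h(\bfa)=M(\bfa,\bfb)(\bfb-\bfa)$ and
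\begin{equation}
\kappa(\bfa,\bfb):=\frac{2(C+1)}{C-1}\,\frac{\|M(\bfa,\bfb)-J(\bfa)\|_{1\to1}}{\sigma(\bfa)}\leq\beta.
\label{eq:contract}
\end{equation}
Then for all $t\geq0$,
\begin{equation}
\|\x-\x^{t+1}\|_1\leq\frac{2(C+1)\sqrt{n}\,\epsilon}{(C-1)\,\sigma(\x^t)}+\kappa(\x^t,\x)\,\|\x-\x^t\|_1.
\label{eq:onestep}
\end{equation}
Moreover, $\underline{\sigma}=\liminf_{t}\sigma(\x^t)$ is positive and finite, and
\begin{equation}
\limsup_{t\to\infty}\|\x-\x^t\|_1\leq\frac{2(C+1)\sqrt{n}\,\epsilon}{(1-\beta)(C-1)\,\underline{\sigma}}.
\label{eq:limit}
\end{equation}
In particular, $\x^t\to\x$ from every starting point when $\epsilon=0$.
\end{theorem}

\textbf{Remarks}: The noise terms are half of those stated in \cite{XWCT}, although the argument there can also be rearranged to save this factor. The limiting bound in \cite{XWCT} does not say at which iterate $\sigma$ is evaluated. We use the lower limit, which is what iteration of the one-step bound yields, and we add a proof that it is positive.

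\begin{IEEEproof}
Put $\w=J(\x^t)(\x-\x^{t+1})$ and $\bfr=(M(\x^t,\x)-J(\x^t))(\x-\x^t)$. In (\ref{eq:step}), the optimal residual is $\e+\bfr+\w+\bfv-\hat{\z}$, and the feasible pair $(\x-\x^t,\bfv)$ has residual $\e+\bfr$. With $\s$ chosen as in the proof of Theorem \ref{thm:main},
\begin{equation*}
\ip{\s}{\e+\bfr+\w+\bfv-\hat{\z}}\leq\|\e+\bfr\|_1\leq\ip{\s}{\e}+\|\bfr\|_1.
\end{equation*}
The bad data cancel again. By the first two inequalities of (\ref{eq:lower}),
\begin{equation*}
\frac{C-1}{C+1}\,\sigma(\x^t)\|\x-\x^{t+1}\|_1\leq\ip{\s}{\w}\leq2\sqrt{n}\,\epsilon+2\|\bfr\|_1,
\end{equation*}
which gives (\ref{eq:onestep}).

Next, (\ref{eq:contract}) implies $\|h(\bfb)-h(\bfa)-J(\bfa)(\bfb-\bfa)\|_1\leq\frac12\sigma(\bfa)\|\bfb-\bfa\|_1$. Apply this at two points $\bfa$ and $\bfa'$ with the same $\bfb=\lambda\bfd$, where $\|\bfd\|_1=1$. Subtracting, dividing by $\lambda$ and letting $\lambda\to\infty$, we get
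\begin{equation*}
\|J(\bfa)\bfd-J(\bfa')\bfd\|_1\leq\tfrac12\bigl(\sigma(\bfa)+\sigma(\bfa')\bigr).
\end{equation*}
Choosing $\bfd$ to attain $\sigma(\bfa')$ shows that $\sigma(\bfa)\leq3\sigma(\bfa')$. Hence $0<\underline{\sigma}<\infty$, and (\ref{eq:limit}) follows by iterating (\ref{eq:onestep}) with $\kappa\leq\beta<1$.
\end{IEEEproof}

\end{document}
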